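\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,enumerate,natbib}
\usepackage[margin=2.5cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\newcommand{\op}{\mathrm{op}}
\newcommand{\toP}{\xrightarrow{\mathbb{P}}}
\newcommand{\tod}{\xrightarrow{d}}

\title{\Large\bf A short proof of asymptotic normality for the factor and
factor loading augmented estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note gives a short proof of the main theorem of \citet{BG20} on two-step
estimation of panel regressions with interactive fixed effects. The first step
perturbs the transformed data by matrices of small nuclear norm. One
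application of trace duality therefore controls their whole Gram matrix, which
determines the estimator and both variance estimators. For normality, one rate
condition must be taken in the form that the original proof uses, which is
stronger than the printed form. This cannot be avoided: we show that the
normality claim is false as printed, even with principal components in the
first step, and that the corrected condition is sharp. The other claims of the
theorem, and its two applications in that paper, hold unchanged.
\end{abstract}

\section{Introduction}

We are interested in the coefficient $\beta\in\mathbb{R}^K$ of the model
\begin{equation}\label{model}
Y_{it}=\sum_{k=1}^K\beta_kX_{kit}
 +\sum_{j=1}^{r_N}\lambda_{ij}f_{tj}\delta_j+E_{it},
\qquad
X_{kit}=\sum_{j=1}^{r_N}\lambda_{ij}f_{tj}\delta_{kj}+E_{kit},
\end{equation}
for $i\le N$ and $t\le T$. Only $Y$ and $X_1,\dots,X_K$ are observed. The
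loadings $\lambda_{ij}$ and factors $f_{tj}$ may be random, whereas the
weights $\delta_j,\delta_{kj}$ are deterministic.

Regressions with a factor structure in the error were analysed by \citet{P06},
\citet{B09} and \citet{GHS12}. Building on \citet{BG19}, \citet{BG20}
(henceforth BG) project out estimated loadings and estimated factors and then
run least squares. Their Theorem 3.1 asserts asymptotic normality and
consistent variance estimation, given only rate conditions on the first step.
Its proof expands the normal equations, expands the residual variance twice,
and bounds twelve remainder terms. Recent work on related estimators proceeds
under other hypotheses. Theorem 1 of \citet{FK26} assumes expansions for the
scalar products that involve first-step errors, and \citet{CF26} use
cross-fitting.

This note replaces the argument of BG by one matrix identity and one
inequality between Gram matrices. The ingredients are known. The expansion in
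the errors of the two projectors and the bound on their ranks come from BG,
who apply a form of trace duality to some individual remainders. Pairing a
nuclear norm bound on a first-step error with an operator norm is how
\citet{AWZ22} bound the bias of a different estimator, and this duality also
underlies nuclear-norm penalization \citep{MW18}. The simplification comes
from bounding the error in the transformed data before any scalar product is
formed, and from noticing that the transformed data obey the same operator
norm bound as the noise. The proof uses no lemma of BG, and the estimated
projectors need not be symmetric or idempotent.

The normality claim cannot be proved exactly as printed, because it is false.
Assumption 3.2~(vi) of BG contains a factor $\rho_N$, while their proof
invokes it with $\rho_N^2$. Under the printed assumptions we prove consistency
of the variance estimators and an expansion of the estimator with an explicit
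remainder. The remainder vanishes under the condition with $\rho_N^2$, and a
converse shows that this condition is needed. All comments on BG refer to the
2020 preprint. We have not had access to the full text of its revisions,
including the journal version \citep{BG23}, and make no claim about them.

Section \ref{sec:est} recalls the estimator and Section \ref{sec:res} states
the theorem. Section \ref{sec:pca} contains the converse and examples, with
principal components analysis (henceforth PCA) in the first step. Proofs are
in the Appendix.

\medskip\noindent
\textbf{Preliminaries.} We write $\langle A,B\rangle=\mathrm{tr}(A^\top B)$,
and $|A|_*$, $|A|_2$, $|A|_\op$ for the $\ell_1$, $\ell_2$, $\ell_\infty$
norms of the singular values $\sigma_1(A)\ge\sigma_2(A)\ge\cdots$. Thus
\begin{equation}\label{norms}
|A|_\op\le|A|_2\le|A|_*\le\sqrt{\rank(A)}\,|A|_2 .
\end{equation}
We use three cases of H\"older's inequality for matrices
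\citep[Chapter IV]{Bh97}, the first being trace duality:
\begin{equation}\label{holder}
|\langle A,B\rangle|\le|A|_*|B|_\op,\qquad
|AB|_*\le|A|_*|B|_\op,\qquad
|AB|_*\le|A|_2|B|_2 .
\end{equation}
Limits are taken as $N\to\infty$ and $T=T(N)\to\infty$, with $K$ and $\beta$
fixed. The symbols $\vee$ and $\wedge$ denote maximum and minimum, and
w.p.a.~1 means with probability approaching one.

\section{The estimator}\label{sec:est}

Put $X_0=Y$ and $E_0=E+\sum_{k=1}^K\beta_kE_k$. In terms of $N\times T$
matrices, \eqref{model} reads
$$X_k=\Pi_k+E_k,\qquad
\Pi_{kit}=\sum_{j=1}^{r_N}\lambda_{ij}f_{tj}\delta_{kj},\qquad k=0,\dots,K,$$
where $\delta_{0j}=\delta_j+\sum_{k=1}^K\beta_k\delta_{kj}$. The columns of
$\Pi_0,\dots,\Pi_K$ span a space of dimension $r_u\le r_N$, and their rows
span a space of dimension $r_v\le r_N$. Let $M_u$ and $M_v$ be the orthogonal
projectors onto the orthogonal complements of these spaces. Then
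\begin{equation}\label{annihilate}
M_uX_k=M_uE_k,\qquad X_kM_v=E_kM_v .
\end{equation}

The first step supplies estimates $\widehat M_u$ and $\widehat M_v$. Set
$\widehat r_u=\rank(I_N-\widehat M_u)$,
$\widehat r_v=\rank(I_T-\widehat M_v)$ and
$\widehat E_k=\widehat M_uX_k\widehat M_v$. The second step computes
$$\widehat\beta\in\argmin_{b\in\mathbb{R}^K}
\Big|\widehat E_0-\sum_{k=1}^Kb_k\widehat E_k\Big|_2^2 ,$$
together with the variance estimators
$$\widehat\Sigma=\frac{1}{NT}
\big(\langle\widehat E_k,\widehat E_l\rangle\big)_{k,l=1}^K,\qquad
\widehat\sigma^2=\frac1{NT}
\Big|\widehat E_0-\sum_{k=1}^K\widehat\beta_k\widehat E_k\Big|_2^2 .$$

\section{Assumptions and asymptotic normality}\label{sec:res}

The two assumptions below are those printed in BG, with the same numbering.
Write
$$\widetilde E_k=M_uE_kM_v,\qquad \widetilde E=M_uEM_v,\qquad
S_N=\frac{1}{\sqrt{NT}}
\big(\langle\widetilde E_k,\widetilde E\rangle\big)_{k=1}^K .$$

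\begin{assumption}\label{errors}
For some positive definite $K\times K$ matrix $\Sigma$ and some $\sigma>0$:
\begin{enumerate}[\textup{(}i\textup{)}]
\item $\langle\widetilde E_k,\widetilde E_l\rangle/(NT)\toP\Sigma_{kl}$ for
$1\le k,l\le K$;
\item $|\widetilde E|_2^2/(NT)\toP\sigma^2$ and
$S_N\tod\mathcal N(0,\sigma^2\Sigma)$.
\end{enumerate}
\end{assumption}

\noindent
The second assumption involves deterministic rates $u_N,v_N,h_N,\rho_N\ge0$
for which, for $k=0,\dots,K$,
\begin{equation}\label{ratesdef}
\begin{aligned}
|\widehat M_u-M_u|_2&=O_P(u_N),&\qquad |X_k|_2&=O_P(h_N),\\
|\widehat M_v-M_v|_2&=O_P(v_N),& |E_k|_\op&=O_P(\rho_N).
\end{aligned}
\end{equation}

\begin{assumption}\label{rates}
The first step and the rates satisfy:
\begin{enumerate}[\textup{(}i\textup{)}]
\item $\widehat M_u=\widehat M_u^\top$ and $\widehat M_v=\widehat M_v^\top$
almost surely;
\item $\widehat r_u=r_u$ and $\widehat r_v=r_v$ w.p.a.~1;
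\item $u_N\vee v_N=o(1)$ and $h_N^2=O(NT)$;
\item $\sqrt{2r_N}(u_N\vee v_N)\rho_N^2=o(NT)$;
\item $u_Nv_Nh_N^2=o(NT)$;
\item $\sqrt{2r_N}(u_N\vee v_N)\rho_N=o(\sqrt{NT})$;
\item $u_Nv_N\rho_Nh_N=o(\sqrt{NT})$.
\end{enumerate}
\end{assumption}

\noindent
From now on, (i)--(vii) refer to Assumption \ref{rates}. When BG bound
$\langle(M_u-\widehat M_u)X_lM_v,E\rangle$, they cite (vi) for the relation
$\sqrt{2r_N}u_N\rho_N^2=o(\sqrt{NT})$, and they treat the term with $v_N$ in
the same way. The condition that their proof uses is therefore
\begin{equation}\label{kappa}
\kappa_N:=\frac{\sqrt{r_N}\,(u_N\vee v_N)\,\rho_N^2}{\sqrt{NT}}
\longrightarrow0. \tag{vi$'$}
\end{equation}

\begin{theorem}[Asymptotic Normality]\label{main}
Let Assumptions \ref{errors} and \ref{rates} hold. Then
$\widehat\Sigma\toP\Sigma$, $\widehat\sigma^2\toP\sigma^2$ and
\begin{equation}\label{expansion}
\sqrt{NT}(\widehat\beta-\beta)=\Sigma^{-1}S_N+O_P(\kappa_N)+o_P(1).
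\end{equation}
In particular, under \eqref{kappa},
$$\sqrt{NT}(\widehat\beta-\beta)\tod\mathcal N(0,\sigma^2\Sigma^{-1}).$$
\end{theorem}

\noindent
The proof does not use (i), (v), (vi) or the second half of (iii). Moreover,
\eqref{kappa} is often implied by the printed conditions.

\begin{corollary}\label{auto}
If $\sqrt{r_N}\rho_N=O((u_N\wedge v_N)h_N)$, then every conclusion of Theorem
\ref{main} holds under Assumptions \ref{errors} and \ref{rates} alone.
\end{corollary}

\section{Principal components analysis in the first step}\label{sec:pca}

\subsection{Necessity of the corrected condition}

Let $Y_u=(X_0,\dots,X_K)$ and $Y_v=(X_0^\top,\dots,X_K^\top)$. For $z=u,v$,
PCA with $s$ components takes $I-\widehat M_z$ to be the orthogonal projector
onto the $s$ leading eigenvectors of $Y_zY_z^\top$. The next theorem shows
that this first step can attain the remainder in \eqref{expansion}.

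\begin{theorem}\label{converse}
Take $h_N=\sqrt{NT}$, any integers $r_N\ge1$ and any positive
$u_N,v_N,\rho_N$ that satisfy \textup{(iii)--(vii)}, $N\vee T=O(\rho_N^2)$
and $r_N\rho_N^2=o(NT)$. There is a model \eqref{model} with $K=1$ and
$\Sigma=\sigma=1$ in which, for PCA with $r_N$ components, Assumptions
\ref{errors} and \ref{rates} hold with these rates and
$$\sqrt{NT}(\widehat\beta-\beta)=(1+o_P(1))(S_N+\kappa_N).$$
In this model, $\sqrt{NT}(\widehat\beta-\beta)\tod\mathcal N(0,1)$ if and only
if \eqref{kappa} holds.
\end{theorem}

\noindent
The only real restriction on the rates is $r_N\rho_N^2=o(NT)$. Indeed, the
assumptions force $h_N$ to be of order $\sqrt{NT}$, because
$|X_1|_2\ge|\widetilde E_1|_2$, and they force $N\vee T=O(\rho_N^2)$, by
\eqref{lower} below. Within this range, Theorem \ref{main} thus covers every
choice of rates for which the statement of BG is true.

\subsection{Examples}

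The first two examples are those of BG, Section 4.3, where $h_N=\sqrt{NT}$ and
$\rho_N=\sqrt{N\vee T}$.

\medskip\noindent
\textbf{Example 1.} For a fixed number of strong factors, the rates are
$u_N=v_N=1/\sqrt{N\wedge T}$. Then $(u_N\wedge v_N)h_N=\rho_N$, so Corollary
\ref{auto} applies and no extra condition is needed.

\medskip\noindent
\textbf{Example 2.} For a growing number of non-strong factors, the rates are
$u_N=v_N=r_N/\sqrt{N\wedge T}$. Then $(u_N\wedge v_N)h_N=r_N\rho_N$, and
Corollary \ref{auto} applies again.

\medskip\noindent
\textbf{Example 3.} Take $T=h_N=N$, $r_N=1$, $u_N=N^{-1/3}$, $v_N=N^{-1/2}$
and $\rho_N=N^{2/3}$. The left-hand sides of (iv)--(vii) have orders $N$,
$N^{7/6}$, $N^{1/3}$ and $N^{5/6}$, so these conditions hold, but
$\kappa_N=1$. Theorem \ref{converse} yields a model in which
$$\sqrt{NT}(\widehat\beta-\beta)\tod\mathcal N(1,1),$$
whereas the printed theorem gives the limit $\mathcal N(0,1)$. We check in the
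Appendix that the factor is strong, and that the limit is the same when the
number of components is chosen, as in BG, by the eigenvalue ratio rule of
\citet{AH13}.

\section*{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\subsection*{Proof of Theorem \ref{main}.}

\textbf{The transformed data.} Let $U=\widehat M_u-M_u$,
$V=\widehat M_v-M_v$ and $0\le k,l\le K$. Multiplying out
$\widehat E_k=(M_u+U)X_k(M_v+V)$ and using \eqref{annihilate} gives
$$D_k:=\widehat E_k-\widetilde E_k=UE_kM_v+M_uE_kV+UX_kV .$$
By (ii), $U=(I_N-M_u)-(I_N-\widehat M_u)$ has rank at most $2r_N$ w.p.a.~1,
and so does $V$. Hence, by \eqref{norms} and \eqref{holder},
\begin{align*}
|D_k|_*&\le(|U|_*+|V|_*)|E_k|_\op+|U|_2|X_k|_2|V|_2
 =O_P\big(\sqrt{r_N}(u_N\vee v_N)\rho_N+u_Nv_Nh_N\big),\\
|D_k|_\op&\le(|U|_2+|V|_2)|E_k|_\op+|U|_2|X_k|_2|V|_2
 =O_P\big((u_N\vee v_N)\rho_N+u_Nv_Nh_N\big).
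\end{align*}
We have
$|\widetilde E|_2^2\le(N\wedge T)|E|_\op^2=O_P((N\wedge T)\rho_N^2)$ and
$|\widetilde E|_2^2/(NT)\toP\sigma^2>0$, so
\begin{equation}\label{lower}
\sqrt{NT}\le N\vee T=O(\rho_N^2).
\end{equation}
Thus (vii) gives $u_Nv_Nh_N=o(\rho_N)$. As $u_N\vee v_N\to0$, we get
$|\widehat E_k|_\op\le|E_k|_\op+|D_k|_\op=O_P(\rho_N)$.

\medskip\noindent
\textbf{The Gram matrix.} By trace duality, the preceding bounds and (vii),
\begin{equation}\label{gram}
\begin{aligned}
\big|\langle\widehat E_k,\widehat E_l\rangle
 -\langle\widetilde E_k,\widetilde E_l\rangle\big|
&=\big|\langle D_k,\widehat E_l\rangle
 +\langle\widetilde E_k,D_l\rangle\big|\\
&\le|D_k|_*|\widehat E_l|_\op+|\widetilde E_k|_\op|D_l|_*
=\sqrt{NT}\,\big(O_P(\kappa_N)+o_P(1)\big).
\end{aligned}
\end{equation}

\medskip\noindent
\textbf{Least squares.} Put
$\widehat E=\widehat E_0-\sum_{k=1}^K\beta_k\widehat E_k$ and
$\widehat S=(\langle\widehat E_k,\widehat E\rangle)_{k=1}^K/\sqrt{NT}$.
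The matrix $\widetilde E$ is the same linear combination of the
$\widetilde E_k$, and (iv) says that $\kappa_N=o(\sqrt{NT})$. So
\eqref{gram}, bilinearity and Assumption \ref{errors} give
$$\widehat\Sigma\toP\Sigma,\qquad
\frac{|\widehat E|_2^2}{NT}\toP\sigma^2,\qquad
\widehat S=S_N+O_P(\kappa_N)+o_P(1).$$
In particular, $\widehat\Sigma$ is invertible w.p.a.~1. On this event the
least-squares formulas read
$$\sqrt{NT}(\widehat\beta-\beta)=\widehat\Sigma^{-1}\widehat S,\qquad
\widehat\sigma^2=
\frac{|\widehat E|_2^2-\widehat S^\top\widehat\Sigma^{-1}\widehat S}{NT}.$$
The first gives \eqref{expansion}, because $S_N=O_P(1)$, and hence normality
under \eqref{kappa}. The second gives $\widehat\sigma^2\toP\sigma^2$, because
$\widehat S=o_P(\sqrt{NT})$. \hfill$\Box$

\subsection*{Proof of Corollary \ref{auto}.}

We have
$\sqrt{NT}\kappa_N=\sqrt{r_N}\rho_N\cdot(u_N\vee v_N)\rho_N
=O(u_Nv_Nh_N\rho_N)$, so (vii) implies \eqref{kappa}. \hfill$\Box$

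\subsection*{Proof of Theorem \ref{converse}.}

We use the following bound \citep[Corollary 5.35]{V12}. If $G$ is a
$p\times q$ matrix with independent $\mathcal N(0,1)$ entries, $p\ge q$ and
$x\ge0$, then with probability at least $1-2e^{-x^2/2}$,
\begin{equation}\label{gauss}
\sqrt p-\sqrt q-x\le\sigma_q(G)\le\sigma_1(G)\le\sqrt p+\sqrt q+x .
\end{equation}

\noindent
\textbf{The model.} Write $r=r_N$, $\rho=\rho_N$ and
$$\theta=\frac{u_N\vee v_N}{\sqrt r},\qquad
H=\sqrt{\frac{NT}{r}}\wedge\frac\rho\theta .$$
The hypotheses give $\theta\to0$, $H/\rho\to\infty$ and $r=o(N\wedge T)$.
Let $e_1,e_2$ be the canonical basis of $\mathbb{R}^2$. Define the orthogonal
vectors $a=(1,-\theta)^\top$ and $b=(\theta,1)^\top$, and the matrices
$$A=(Ha,\rho b)=\begin{pmatrix}H&\theta\rho\\-\theta H&\rho\end{pmatrix},
\qquad B=\begin{pmatrix}0&\rho\\\rho&0\end{pmatrix},
\qquad C=\begin{pmatrix}H&0\\0&0\end{pmatrix}.$$
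We describe the case $u_N\ge v_N$. For those $N$ with $u_N<v_N$, replace $A$
by $A^\top$; as $B$ and $C$ are symmetric, this exchanges the roles of $u$ and
$v$ in the $2\times2$ blocks below.

For $N$ large, let $G_0,G_1$ be independent $(N-2r)\times(T-2r)$ matrices with
independent $\mathcal N(0,1)$ entries. With $r$ small blocks in each matrix,
set
$$X_1=\diag(A,\dots,A,G_1),\quad Y=\diag(B,\dots,B,G_0),\quad
\Pi_1=\diag(C,\dots,C,0).$$
This is model \eqref{model} with $\beta=0$, $\delta_j=0$, $\delta_{1j}=1$,
$\lambda_{ij}=\mathbf 1\{i=2j-1\}$, $f_{tj}=H\mathbf 1\{t=2j-1\}$, $E=E_0=Y$
and $E_1=X_1-\Pi_1$. Some errors have nonzero mean, which BG expressly allow
in their Section 2. The inequality $\theta H\le\rho$ and \eqref{gauss} give
$|E_k|_\op=O_P(\rho)$. The relation $r(H^2+\rho^2)=O(NT)$ gives
$|X_k|_2=O_P(\sqrt{NT})$.

The projectors $M_u$ and $M_v$ have small blocks $e_2e_2^\top$, followed by an
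identity block. Therefore
$$|\widetilde E_1|_2^2=r\rho^2+|G_1|_2^2,\qquad
|\widetilde E|_2^2=|G_0|_2^2,\qquad
S_N=\frac{\langle G_1,G_0\rangle}{\sqrt{NT}} .$$
By the law of large numbers and the central limit theorem, Assumption
\ref{errors} holds with $\Sigma=\sigma=1$.

\medskip\noindent
\textbf{The first step.} The matrices $Y_uY_u^\top$ and $Y_vY_v^\top$ are
block diagonal. Their small blocks are, respectively,
$$\rho^2I_2+H^2aa^\top+\rho^2bb^\top\qquad\text{and}\qquad
\rho^2I_2+(1+\theta^2)\diag(H^2,\rho^2).$$
Both have eigenvalues $(1+\theta^2)H^2+\rho^2$ and $(2+\theta^2)\rho^2$, and
their leading eigenvectors are $a$ and $e_1$, respectively. The last blocks
have operator norm $O_P(\rho^2)=o_P(H^2)$. Hence, w.p.a.~1,
$$\widehat M_u=\diag\Big(\frac{bb^\top}{1+\theta^2},\dots,
\frac{bb^\top}{1+\theta^2},I_{N-2r}\Big),\qquad \widehat M_v=M_v .$$
On this event $|\widehat M_u-M_u|_2^2=2r\theta^2/(1+\theta^2)\le2u_N^2$, so
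\eqref{ratesdef} holds. Conditions (i) and (ii) hold by construction, and
(iii)--(vii) by hypothesis.

\medskip\noindent
\textbf{The second step.} On the same event, the small blocks of
$\widehat E_1$ and $\widehat E_0$ are $\rho\,be_2^\top$ and
$\theta\rho\,be_2^\top/(1+\theta^2)$. Their scalar product is $\theta\rho^2$,
and $r\theta\rho^2=\kappa_N\sqrt{NT}$. Consequently
$$\sqrt{NT}(\widehat\beta-\beta)
=\sqrt{NT}\,\frac{\langle G_1,G_0\rangle+r\theta\rho^2}
{|G_1|_2^2+r(1+\theta^2)\rho^2}
=(1+o_P(1))(S_N+\kappa_N).$$
Since $S_N\tod\mathcal N(0,1)$ and $\kappa_N$ is deterministic, the right-hand
side converges to $\mathcal N(0,1)$ exactly when $\kappa_N\to0$. \hfill$\Box$

\subsection*{Proof of the claims in Example 3.}

In the preceding construction $\theta=N^{-1/3}$ and $H=N$. Thus
$\sigma_1(\Pi_1)=\sqrt{NT}$, which means that the factor is strong. For
$z=u,v$, the eigenvalue ratio rule selects the $j\le\sqrt N$ that maximizes
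$\sigma_j(Y_z)/\sigma_{j+1}(Y_z)$. The small block gives $Y_z$ two singular
values, equivalent to $N$ and $\sqrt2N^{2/3}$. The others are the singular
values of an $(N-2)\times2(N-2)$ standard Gaussian matrix, and lie in
$[\sqrt N/3,3\sqrt N]$ w.p.a.~1 by \eqref{gauss}. On this event the ratio has
order $N^{1/3}$ for $j=1$, has order $N^{1/6}$ for $j=2$, and is at most $9$
for $j\ge3$. So the rule selects one component w.p.a.~1, and the limit
$\mathcal N(1,1)$ is unchanged. \hfill$\Box$

\end{document}
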